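# Finitely Constrained Atoms Cannot Repair Partial Information Decomposition Beyond Three Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Clark and Raviv showed that the antichain atoms of Partial Information Decomposition (PID) do not determine the mutual information they are meant to decompose. We ask whether finitely many further atoms can help. We read an antichain atom as a piece of the target that prescribed groups of sources can recover, and that is hidden from the other groups and from the lower pieces. We allow any finite family of atoms that determines the antichain atoms linearly and whose linear constraints follow from a finite list. With four or more sources, no weighted sum of such atoms equals the mutual information on all systems. If the atoms are additive over independent systems, no uniformly continuous function of them does either. The threshold four is sharp. For three-source systems that realize their atoms exactly, we find the asymptotic range of the mutual information in closed form, and one extra atom suffices. When the number of sources is part of the input, membership in this range is undecidable.

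## I. Introduction

Partial Information Decomposition [1] aims to describe how sources $\mathbf S=(S_1,\dots,S_n)$ inform a target $T$. It splits $I(\mathbf S;T)$ into atoms indexed by antichains, where an antichain lists the minimal groups of sources with access to a piece of information. The atoms are required to add up to the total: the whole equals the sum of its parts (WESP).

This requirement conflicts with natural properties once there are three sources [2]; see [6], [7] for recent accounts. Lyu, Clark and Raviv [3, Thm. 1] showed that summing over a fixed subset of the atoms does not remove the conflict. They later excluded every function of the atoms, first axiomatically [4, Thm. 2] and then in a model where the atoms are fixed by what each group can recover [5, Thm. 1]. These results concern the antichain atoms alone. They leave open whether a richer index structure could succeed, and [3], [5] propose looking for one.

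We answer this question for finite families of atoms with finitely many linear constraints, under a recoverability reading of the antichain atoms (Definitions 2 and 3). There are three contributions.

(i) For three-source systems that realize their atoms exactly, we determine the asymptotic range of $I(\mathbf S;T)$ given the atoms (Theorem 1). The two systems of [3] are the endpoints of one such range. As a consequence, the three-source obstruction has a finite repair.

(ii) Our main result is that with four or more sources there is no such repair, however the new atoms are indexed (Theorem 2).

(iii) The range for general $n$ encodes the closed entropy region, so membership in it is undecidable (Theorem 3).

The main proof builds on Matúš's discovery that four random variables obey infinitely many independent information inequalities [8]. The difficulty is that we observe only the atoms and one mutual information, and not the joint entropies in those inequalities. We design twelve atoms that bound the required entropies tightly. The link between antichain atoms and secret sharing, which we also use, is due to Rauh [11].

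Section II sets up the framework, Section III treats three sources, and Section IV treats four or more. Section V discusses the results. The technical proofs are in the Appendix.

## II. Partial Information Decomposition

All variables have finite alphabets, and logarithms are binary. A *group* is a set $A\subseteq[n]$, and $S_A=(S_i)_{i\in A}$. We abbreviate $I(\mathbf S;T)$ to $I$.

Let $\mathcal A_n$ be the set of nonempty antichains of nonempty groups. A group $A$ *has access to* $\alpha\in\mathcal A_n$, written $\alpha\preceq A$, if it contains a member of $\alpha$. In the redundancy lattice of [1], $\beta\preceq\alpha$ means that every group with access to $\alpha$ has access to $\beta$. For variables $(U_\alpha)_{\alpha\in\mathcal A_n}$ we write $U_{\preceq A}=(U_\beta:\beta\preceq A)$, and define $U_{\preceq\alpha}$ and $U_{\prec\alpha}$ similarly.

An impossibility theorem needs some meaning attached to the atoms, since signed atoms obtained by Möbius inversion satisfy WESP by construction. As in [5], we take this meaning from recoverability. The next definition is a variant of the model used there.

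**Definition 1 (Transparent system).** A system $(\mathbf S,T)$ is *transparent* if $T$ is, up to relabeling, a tuple $(U_\alpha)_{\alpha\in\mathcal A_n}$ of *carriers* such that, for all $\alpha$ and $A$:

- **(T1)** $U_{\preceq A}$ is a function of $S_A$, and $I(S_A;T\mid U_{\preceq A})=0$.
- **(T2)** $U_\alpha$ is independent of $U_{\prec\alpha}$. It is also independent of $U_{\preceq A}$ whenever $\alpha\not\preceq A$.
- **(T3)** Every variable that is a function of $T$ and of each $S_B$, $B\in\alpha$, is a function of $U_{\preceq\alpha}$.

Its atoms are $\Pi(\alpha)=H(U_\alpha)$.

By (T1) and (T3), $U_{\preceq\alpha}$ is the Gács–Körner common part [12] of $T$ and the $S_B$, $B\in\alpha$. Hence $\Pi(\alpha)=H(U_{\preceq\alpha}\mid U_{\prec\alpha})$ depends only on the law of $(\mathbf S,T)$. Also $I=H(T)\le\sum_\alpha\Pi(\alpha)$. The counterexamples of [3], [5] are transparent.

On other systems we ask only that the atoms do not overstate what is present.

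**Definition 2 (Admissible atoms).** Let $\mathcal D$ be a class of $n$-source systems containing the transparent ones. A map $\Pi:\mathcal D\to[0,\infty)^{\mathcal A_n}$ is *admissible* if it agrees with Definition 1 on transparent systems, and every system in $\mathcal D$ has functions $U_\alpha$ of $T$ such that:

- **(A1)** $H(U_\alpha\mid S_A)=0$ if $\alpha\preceq A$.
- **(A2)** $H(U_\alpha\mid S_A)\ge\Pi(\alpha)$ if $\alpha\not\preceq A$.
- **(A3)** $H(U_\alpha\mid U_{\prec\alpha})\ge\Pi(\alpha)$.

The basic example takes $\mathcal D$ to be the transparent systems. Admissible atoms also exist on all systems: let $U_\alpha$ be the common part above, and let $\Pi(\alpha)$ be the largest value allowed by (A2) and (A3).

We now describe the possible repairs. Some restriction is needed, because $I$ itself could always be declared an atom.

**Definition 3 (Finitely constrained extension).** A map $\Psi:\mathcal D\to\mathbb R^m$ is a *finitely constrained extension* of $\Pi$ if:

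- **(E1)** Each $\Pi(\alpha)$ is a fixed linear combination of $\Psi_1,\dots,\Psi_m$.
- **(E2)** The closed convex cone generated by $\Psi(\mathcal D)$ is polyhedral.

Condition (E2) says that the homogeneous linear inequalities obeyed by the new atoms follow from finitely many of them. It holds whenever the atoms are nonnegative and each is the only nonzero atom of some system in $\mathcal D$, since the cone is then an orthant. It also permits signed atoms and ties between atoms, such as the three equal synergy atoms in the System Information Decomposition of [3].

Let $\mathcal K_n$ be the closed convex cone generated by the vectors $(\Pi,I)$ of transparent $n$-source systems. It records which values of $I$ are asymptotically compatible with given atoms.

Our constructions use the following lemma, proved in Appendix A. Call $U$, with alphabet $\mathcal U$, *$\varepsilon$-uniform given $W$* if
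$$\big|\,|\mathcal U|\Pr[U=u\mid W=w]-1\big|\le\varepsilon$$
for all $u$ and all $w$ of positive probability. This property persists when $W$ is replaced by a function of $W$.

**Lemma 1 (Realization).** Let $U=(U_\alpha)$ take values in $\mathcal U=\prod_\alpha\mathcal U_\alpha$.

(a) If $U$ has full support and satisfies (T2), it is the carrier tuple of a transparent system.

(b) Suppose each $U_\alpha$ is $\varepsilon$-uniform given $U_{\prec\alpha}$, and given each $U_{\preceq A}$ with $\alpha\not\preceq A$. If $\varepsilon>0$ is small enough in terms of $n$, some transparent system has
$$\Pi(\alpha)=\log|\mathcal U_\alpha|,\qquad |I-H(U)|\le\tau_n(\varepsilon)\,(1+\log|\mathcal U|),$$
where $\tau_n(\varepsilon)\to0$ as $\varepsilon\to0$.

Applying (a) to independent carriers shows that every $\pi\ge0$ is the atom vector of a transparent system with $I=\sum_\alpha\pi(\alpha)$. In particular, $\Pi$ is a finitely constrained extension of itself.

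## III. Three-Source Systems

Let $n=3$, and let $(i,j,k)$ range over the permutations of $(1,2,3)$. We name the eighteen coordinates of an atom vector $\pi$ as follows.

| Name | Antichain | Name | Antichain |
|---|---|---|---|
| $\rho$ | $\{1\}\{2\}\{3\}$ | $u_i$ | $\{i\}$ |
| $r_k$ | $\{i\}\{j\}$ | $d_i$ | $\{ij\}\{ik\}$ |
| $a_i$ | $\{i\}\{jk\}$ | $e_k$ | $\{ij\}$ |
| $c$ | $\{12\}\{13\}\{23\}$ | $t$ | $\{123\}$ |

Put $L(\pi)=\rho+c+t+L_1+L_2$, where
$$L_1=\max_{(i,j,k)}\big[r_j+r_k+a_i+\max(r_i,a_j)\big],$$
$$L_2=\max_{(i,j,k)}\big[u_i+d_i+\max(u_j,d_j)+e_k+\max(u_k,d_k,e_i,e_j)\big].$$

**Theorem 1 (Exact range for three sources).**
$$\mathcal K_3=\Big\{(\pi,I):\ \pi\ge0,\ \ L(\pi)\le I\le\sum_\alpha\pi(\alpha)\Big\}.$$

The proof is in Appendix B. When $a_1=a_2=a_3=1$ and the other atoms vanish, the range is $[2,3]$. Its endpoints are the two systems of [3].

**Corollary 1 (A finite repair).** On transparent three-source systems, let $\Omega=\sum_\alpha\Pi(\alpha)-I$. Then $(\Pi,\Omega)$ is a nonnegative, finitely constrained extension of $\Pi$, and $I$ is a linear function of it.

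*Proof.* The function $L$ is a maximum of finitely many linear forms, so $\mathcal K_3$ is polyhedral. The vector $(\Pi,\Omega)$ is an invertible linear image of $(\Pi,I)$. ∎

## IV. Limitations of Finite Extensions

With one more source, no repair of this kind exists.

**Theorem 2 (No finitely constrained repair).** Let $n\ge4$, let $\Pi$ be admissible on $\mathcal D$, and let $\Psi$ be a finitely constrained extension of $\Pi$.

(a) There are no real weights $w_1,\dots,w_m$ such that
$$I(\mathbf S;T)=\sum_{b=1}^m w_b\Psi_b\qquad\text{on }\mathcal D.$$
In particular, no fixed subset of the atoms sums to $I(\mathbf S;T)$.

(b) Suppose also that $\mathcal D$ is closed under independent products and that $\Psi$ is additive over them. Then there is a sequence of pairs of systems along which the difference in $\Psi$ tends to $0$ and the difference in $I$ tends to infinity. So $I\ne f(\Psi)$ for every uniformly continuous $f$.

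(c) Suppose in (b) that $\Psi(\mathcal D)$ has an interior point in its linear span. Then two systems have equal $\Psi$ and different $I$. So $I\ne f(\Psi)$ for every function $f$.

For $n\ge4$, the case $\Psi=\Pi$ on transparent systems gives the conclusions of [3]–[5]. By Corollary 1, the theorem is false for $n=3$.

The proof uses three lemmas. For $Y=(Y_1,\dots,Y_4)$, set
$$J(Y)=I(Y_1;Y_2|Y_4)+I(Y_3;Y_4)-I(Y_1;Y_2),$$
$$\Delta(Y)=I(Y_1;Y_2|Y_3)+I(Y_2;Y_3|Y_1).$$
Expanding gives
$$J=H(Y_1Y_2)+H(Y_1Y_4)-H(Y_1)-H(Y_2)-H(Y_4|Y_3)-H(Y_1|Y_2Y_4),\tag{1}$$
$$\Delta=H(Y_1Y_2)+2H(Y_1Y_3)-H(Y_1)-2H(Y_3)-H(Y_2|Y_3)-2H(Y_1|Y_2Y_3).\tag{2}$$

The first lemma is a form of Matúš's result [8]; see also [9]. Appendix C proves the version we need.

**Lemma 2.** (a) For every $Y$ and every integer $s\ge1$,
$$J(Y)+H(Y_1Y_3)/s+s\Delta(Y)\ge0.$$

(b) For every $\lambda\ge0$, some $X=(X_1,\dots,X_4)$ satisfies $J(X)+\lambda\Delta(X)<0$ and $I(X_1;X_2X_3)=I(X_1;X_2X_4)$.

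*Twelve atoms.* Consider carriers $K_0,\dots,K_4$ (*keys*), $V_1,\dots,V_4$, and $P_2,P_3,P_4$ (*pads*). Write
$$Y_2=(K_0,K_2,V_2),\qquad Y_i=(K_i,V_i)\quad(i=1,3,4).$$
We specify their antichains by listing the access of each group.

| Group | Has access to | Group | Has access to |
|---|---|---|---|
| $1$ | $K_1$ | $1j$, for $j=2,3,4$ | $Y_1,Y_j,P_j$ |
| $2$ | $K_0,K_2$ | $23$ | $Y_2,Y_3$ |
| $3$ | $K_3$ | $24$ | $Y_2,Y_4$ |
| $4$ | $K_4$ | $34$ | $Y_3,K_0,K_4$ |

Subsets of $[4]$ of size at least three have access to all twelve. For $n>4$, a group $A$ has the access of $A\cap[4]$.

This defines twelve distinct antichains. The only strict order relations among them are the following: $K_0$ is below $K_2$, the keys in $Y_i$ are below $V_i$, and the carriers in $Y_1,Y_j$ are below $P_j$.

Let $k_i,v_i,p_j$ be the corresponding atoms. Put $b_j=I-p_j-p_{j'}$, where $(2',3',4')=(3,4,2)$. Define two linear forms in $(\Pi,I)$:
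$$F=b_2+b_4-(k_1+v_1)-(k_0+k_2+v_2)-(k_4+v_4)-v_1,$$
$$G=b_2+2b_3-(k_1+v_1)-2(k_3+v_3)-(k_0+v_2)-2v_1.$$

**Lemma 3.** If $\Pi$ is admissible, every system in $\mathcal D$ satisfies
$$G\ge0\qquad\text{and}\qquad F+I/s+sG\ge0\quad(s=1,2,\dots).$$

**Lemma 4.** For every $\lambda\ge0$, some transparent system has $F+\lambda G<0$.

These lemmas are proved in Appendices D and E.

*Proof of Theorem 2.* (a) The geometric step is that of [8], [9]. Suppose the weights exist. By (E1), $F$, $G$ and $I$ are then linear forms in $\Psi$. The inequalities of Lemma 3 hold on the cone in (E2), and hence on its finitely many generators.

On a generator with $G=0$, letting $s\to\infty$ gives $F\ge0$. Every other generator has $G>0$. So for large $\lambda$ we have $F+\lambda G\ge0$ on all generators, and therefore on all of $\mathcal D$. This contradicts Lemma 4.

(b) By (a), there are finitely many systems $\Sigma_j$ and reals $\lambda_j$ with
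$$\sum_j\lambda_j\Psi(\Sigma_j)=0,\qquad\gamma:=\sum_j\lambda_jI(\Sigma_j)>0.$$
Dirichlet's simultaneous approximation theorem gives integers $q\to\infty$ and integers $m_j=m_j(q)$ with $q\lambda_j-m_j\to0$.

Let $\Sigma^{\pm}$ be the independent product of $1+\max(\pm m_j,0)$ copies of each $\Sigma_j$. Then $\Psi(\Sigma^+)-\Psi(\Sigma^-)\to0$, while $I(\Sigma^+)-I(\Sigma^-)=q\gamma+o(1)$.

(c) Suppose $I=f(\Psi)$. Then $f$ is additive on the semigroup $\Psi(\mathcal D)$, so it extends additively to the group of differences. That group contains a neighborhood of $0$ in the span, so it is the whole span. The extension is nonnegative on an open set, and an additive function bounded below on an open set is linear. This contradicts (a). ∎

With more sources, all information inequalities appear. Let $\overline{\Gamma^*_r}$ be the closure of the set of entropy functions $h(C)=H(X_C)$, $C\subseteq[r]$. It is a convex cone. Yashfe [10, Thm. 1] proved that no algorithm decides, given $r$ and an integer vector $h$, whether $h\in\overline{\Gamma^*_r}$.

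**Theorem 3 (Undecidability).** From $r$ one can compute $n$ and a linear map $z$ with integer coefficients such that, whenever $h(\emptyset)=0$,
$$h\in\overline{\Gamma^*_r}\iff z(h)\in\mathcal K_n.$$
Hence no algorithm decides, given $n$ and an integer vector $(\pi,I)$, whether $(\pi,I)\in\mathcal K_n$.

The proof is in Appendix F.

## V. Discussion

*Two obstructions.* The obstruction in [3] is an overcount caused by dependence among the pieces of the target. For three sources, finitely many inequalities describe this overcount completely. For four sources it is subject to infinitely many, and changing the index set cannot remove them. In particular, a finite family of nonnegative atoms cannot linearly recover both admissible antichain atoms and the mutual information if each of its members can occur alone.

*Scope.* Theorem 2 does not apply to decompositions whose atoms lack the recoverability meaning of Definition 2. Nor does it exclude infinite families of atoms, or finite families tied by infinitely many constraints. Whether a natural infinite family exists for four sources remains open.

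## Appendix: Proofs of Main Results

In every construction, carriers that are not mentioned have one-letter alphabets.

### A. Proof of Lemma 1

(a) We use standard additive secret sharing [13]. Identify each $\mathcal U_\alpha$ with a cyclic group. Independently for each $\alpha$ and each $B\in\alpha$, choose $|B|$ shares uniformly subject to having sum $U_\alpha$. Give one share to each source in $B$, and put $T=U$.

A group $A$ sees all shares of this splitting if $B\subseteq A$. Otherwise it sees a proper subset of them, which is uniform and independent of $T$ and of the other splittings. This gives (T1).

Now let $Z$ be a function of $T$ and of each $S_B$, $B\in\alpha$. By (T1), $Z$ is a function of each $U_{\preceq B}$. By full support, $Z$ as a function on $\mathcal U$ ignores every coordinate $\beta$ with $\beta\not\preceq B$ for some $B\in\alpha$. The remaining coordinates are those with $\beta\preceq\alpha$, which gives (T3).

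(b) We correct approximate independence to exact independence, in the spirit of [14]. Let $\mu$ be the law of $U$, and let $a=|\mathcal A_n|$. For $C\subseteq\mathcal A_n$, let $E_C$ average a function on $\mathcal U$ over the coordinates outside $C$. These operators are positive, preserve sums, and satisfy $E_CE_{C'}=E_{C\cap C'}$.

Put $D=E_{C\cup\{\alpha\}}-E_C$. The hypothesis that $U_\alpha$ is $\varepsilon$-uniform given $U_C$ says that $|D\mu|\le\varepsilon E_C\mu$ pointwise. For a law $\nu$, the equation $D\nu=0$ says that $U_\alpha$ is uniform and independent of $U_C$.

Let $D_1,\dots,D_k$ be the operators arising from the hypotheses. They are commuting idempotents. Thus $\Lambda=\prod_i(1-D_i)$ preserves sums and satisfies $D_i\Lambda=0$ for all $i$.

Expand the product defining $\Lambda$, and then expand all but one $D_i$ in each term. This writes $(\Lambda-1)E_C$ as a signed sum of at most $3^k$ operators $E_{C'}D_i$. With $\sigma=\sum_CE_C\mu$, it follows that
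$$|(\Lambda-1)E_C\mu|\le3^k\varepsilon\sigma\qquad\text{for every }C.$$

Let $\tilde\mu=(1-\sqrt\varepsilon)\mu+\sqrt\varepsilon\,2^{-a}\sigma$ and $\nu=\Lambda\tilde\mu$. Since $\tilde\mu$ is a convex combination of the $E_C\mu$, we have $|\nu-\tilde\mu|\le3^k\varepsilon\sigma$. Also $\sigma\ge E_\emptyset\mu>0$. So if $3^k2^a\sqrt\varepsilon<1$, then $\nu$ is a probability law with full support. It has uniform coordinates and satisfies (T2).

The total variation distance between $\nu$ and $\mu$ is $\theta\le\sqrt\varepsilon+3^k2^a\varepsilon$. Their entropies differ by at most $\theta\log|\mathcal U|+h_2(\theta)$, where $h_2$ is the binary entropy. Apply (a) to $\nu$. ∎

### B. Proof of Theorem 1

We use the name of an atom for its carrier as well. Let $\mathcal C$ consist of $\rho$, $c$, and all $r_i$ and $a_i$. Group $i$ has access to $\rho,r_j,r_k,a_i,u_i$. Group $ij$ has access to $\mathcal C$ and $u_i,u_j,d_i,d_j,e_k$.

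The carriers strictly below each carrier are as follows. Nothing is below $\rho$, and all other carriers are below $t$.

| Carrier | Below it | Carrier | Below it |
|---|---|---|---|
| $r_i$ | $\rho$ | $u_i$ | $\rho,r_j,r_k,a_i$ |
| $a_i$ | $\rho,r_j,r_k$ | $d_i$ | $\mathcal C,u_i$ |
| $c$ | the rest of $\mathcal C$ | $e_k$ | $\mathcal C,u_i,u_j,d_i,d_j$ |

**Step 1: The bounds.** The upper bound is subadditivity. For the lower bound, list carriers in the order
$$\rho,\quad r_j,\quad r_k\,[k],\quad a_i,\quad(r_i\text{ or }a_j)\,[i],\quad c,$$
and then, for a possibly different permutation,
$$u_i\,[jk],\quad d_i,\quad(u_j\text{ or }d_j)\,[ik],\quad e_k,\quad(u_k,d_k,e_i\text{ or }e_j)\,[ij],\quad t.$$
A bracket names a group with access to all earlier carriers but not to the current one. Where there is no bracket, all earlier carriers lie below the current one. By (T2), the listed carriers are mutually independent. Maximizing over the choices gives $I\ge L(\pi)$.

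**Step 2: Tightness.** Let $\pi$ be integral. We take each carrier to consist of $\pi(\alpha)$ linear forms in a uniform vector over $\mathbb F_q$. A carrier is uniform given other carriers exactly when its forms are linearly independent modulo theirs.

Use five independent blocks, of dimensions $\rho,c,t,L_1,L_2$. The first three are the carriers $\rho,c,t$. Each remaining carrier will lie in one block, so the hypotheses of Lemma 1(b) can be checked block by block.

In the block of dimension $L_1$, choose the forms of all $r_i$ and $a_i$ independently and uniformly. It suffices that the forms of $r_j,r_k,a_i$, together with those of any one of $r_i,a_j,a_k$, be linearly independent. Each such list has at most $L_1$ members.

In the block of dimension $L_2$, put $m_i=\max(u_i,d_i)$ and $\mu_i=\min(u_i,d_i)$. Choose independent uniform forms $x_{i,s}$, $y_{k,s}$ and $z_s$, and assign them as follows, breaking ties arbitrarily:

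- the larger of $u_i,d_i$ gets $(x_{i,s})_{s\le m_i}$;
- the smaller gets $(x_{i,s}+z_s)_{s\le\mu_i}$;
- $e_k$ gets $(y_{k,s})_{s\le e_k}$.

Then $u_i,d_i,u_j,d_j$ are spanned by $m_i+m_j+\max(\mu_i,\mu_j)$ of the forms $x,z$. It suffices that these forms, those of $e_k$, and those of any one of $u_k,d_k,e_i,e_j$ be linearly independent. This covers the pair groups and the lower sets of $d_i$ and $e_k$, and the conditions for single sources follow from those. Each such list is jointly uniform and has at most $L_2$ members.

Each list is dependent with probability at most $1/(q-1)$, so for large $q$ all are independent for some choice of forms. The carriers then have joint entropy at most $L(\pi)\log q$. Lemma 1(b) with $\varepsilon\to0$, together with Step 1, gives $(\pi,L(\pi))\in\mathcal K_3$.

Scaling and continuity extend this to all $\pi\ge0$. Since $(\pi,\sum_\alpha\pi(\alpha))\in\mathcal K_3$, convexity completes the proof. ∎

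### C. Proof of Lemma 2

(a) We use the copy method of [15]. Write $(a,b,c,d)=(Y_1,Y_2,Y_3,Y_4)$. Given $(a,b,c,d)$, draw $z_1,\dots,z_s$ independently from the law of $b$ given $(a,c)$. Let $Z_t=(z_1,\dots,z_t)$.

For $t<s$, the tuples $(Z_t,b,a,c)$ and $(Z_t,z_{t+1},a,c)$ have the same law. Hence
$$\sum_{t=0}^{s-1}I(b;ac|Z_t)=I(Z_s;ac)\le H(ac).$$
So some $Z=Z_t$ with $t<s$ has $I(a;b|Z)\le H(ac)/s$.

Since $H(Z|ac)=tH(b|ac)$, subadditivity gives $I(Z;a|c)+I(Z;c|a)\le t\Delta$. Since $Z$ is independent of $(b,d)$ given $(a,c)$,
$$I(Z;d)\le I(c;d)+I(Z;ad|c)=I(c;d)+I(Z;a|c),$$
$$I(Z;b|d)\le I(a;b|d)+I(Z;bcd|a)=I(a;b|d)+I(Z;c|a).$$
Substituting these bounds into $I(a;b)\le I(a;b|Z)+I(Z;d)+I(Z;b|d)$ proves (a).

(b) Let $X_3,X_4$ be independent bits with $\Pr[X_3=0]=1/2$ and $\Pr[X_4=0]=\delta$. Put $X_1=\min(X_3,X_4)$ and $X_2=\max(X_3,X_4)$.

Given either $X_3$ or $X_4$, one of $X_1,X_2$ is constant. Thus $J=-I(X_1;X_2)$ and $\Delta=I(X_2;X_3)-I(X_1;X_2)$. From $h_2(x)=x\log(e/x)+O(x^2)$ we get
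$$I(X_2;X_3)=h_2(\tfrac\delta2)-\tfrac12h_2(\delta)=\tfrac\delta2+O(\delta^2),$$
$$I(X_1;X_2)=h_2(\tfrac\delta2)-\tfrac{1+\delta}2\,h_2\big(\tfrac\delta{1+\delta}\big)=\tfrac\delta2+O(\delta^2).$$
So $J+\lambda\Delta<0$ for small $\delta$.

Finally, append the same independent variable to $X_1$ and to one of $X_3,X_4$. This leaves $J$ and $\Delta$ unchanged. It raises just one of $I(X_1;X_2X_3)$ and $I(X_1;X_2X_4)$, by any desired amount, so the two can be made equal. ∎

### D. Proof of Lemma 3

Take the twelve carriers from the variables $U_\alpha$ of Definition 2. By (A1) and (A2), the entropy of a carrier is at least its atom, even conditioned on the carriers of a group without access to it. We apply the chain rule in the orders below, with the group used shown in brackets.

| Bound | Order |
|---|---|
| $H(Y_i)\ge k_i+v_i$, for $i=1,3$ | $K_i\,[\emptyset],\ V_i\,[i]$ |
| $H(Y_2)\ge k_0+k_2+v_2$ | $K_0\,[\emptyset],\ K_2\,[34],\ V_2\,[2]$ |
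| $H(Y_2\mid Y_3)\ge k_0+v_2$ | $K_0\,[13],\ V_2\,[34]$ |
| $H(Y_4\mid Y_3)\ge k_4+v_4$ | $K_4\,[13],\ V_4\,[34]$ |
| $H(Y_1\mid Y_2Y_j)\ge v_1$, for $j=3,4$ | $V_1\,[2j]$ |

All carriers are functions of both $\mathbf S$ and $T$. Using (A3) for $P_j$ and the group $1j$ for $P_{j'}$, we obtain
$$I\ge H(Y_1Y_jP_jP_{j'})\ge H(Y_1Y_j)+p_j+p_{j'}.$$
Thus $H(Y_1Y_j)\le b_j\le I$.

Substituting into (1) and (2) gives $J(Y)\le F$ and $0\le\Delta(Y)\le G$. Lemma 2(a) now gives the claim. ∎

### E. Proof of Lemma 4

We need a standard hashing fact.

**Lemma 5.** Fix $v\ge0$, $\eta\in(0,1)$ and $k$. For each $N$, let $R,W_1,\dots,W_k$ have alphabets of size $2^{O(N)}$. Suppose that $\Pr[R=x\mid W_j=w]\le2^{-Nv+o(N)}$ uniformly in $x,j,w$. Then some function of $R$ with $\lfloor(1-\eta)Nv\rfloor$ bits is $o(1)$-uniform given each $W_j$.

*Proof.* The case $v=0$ is trivial. Otherwise choose the function $f$ uniformly at random. Each probability $\Pr[f(R)=u\mid W_j=w]$ is a sum of independent terms in $[0,2^{-Nv+o(N)}]$, with mean $2^{-\lfloor(1-\eta)Nv\rfloor}$. By the Chernoff bound, its relative deviation exceeds $1/N$ with probability at most $2\exp(-2^{\eta Nv-o(N)})$. Take a union bound over the $2^{O(N)}$ triples $(u,j,w)$. ∎

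**Step 1: Rates.** Take $X$ from Lemma 2(b). In this proof, lower-case letters denote the intended atoms per symbol. Set
$$v_i=H(X_i)\ \ (i\le3),\qquad v_4=H(X_4|X_3),$$
$$k_1=I(X_1;X_2X_3),\qquad k_2=I(X_2;X_3).$$
Define $k_0,k_3,k_4$ by
$$M-k_1=H(X_1X_2)+k_0+k_2=H(X_1X_3)+k_3=H(X_1X_4)+k_4,\tag{3}$$
where $M$ is so large that all three exceed $H(X)$. Put $p=H(X)+\sum_{i=0}^4k_i-M$, which is positive.

**Step 2: Carriers.** Let $X^N$ be uniform on a joint type class whose type tends to the law of $X$. Any subtuple of $(X_1^N,\dots,X_4^N)$, given any other, is then uniform on $2^{Nh+o(N)}$ values, where $h$ is the corresponding conditional entropy of $X$ (as in [16]).

Let $K_i$ consist of $\lfloor Nk_i\rfloor$ fresh uniform bits. Put
$$R_2=(X_2^N,K_0,K_2),\qquad R_i=(X_i^N,K_i)\ \ (i\ne2),\qquad R=(R_1,\dots,R_4).$$

Fix $\eta\in(0,1)$. By Lemma 5, choose hashes $V_i$ of $R_i$ with parameter $v_i$, and a hash $Q$ of $R$ with parameter $p$, each $o(1)$-uniform given every tuple listed for it below. The last column gives the conditional entropy per symbol of the hashed variable, and so verifies the hypothesis of Lemma 5.

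| Hash | Given | Rate |
|---|---|---|
| $V_1$ | $K_1$ | $v_1$ |
| $V_1$ | $(R_2,R_3,K_4)$ | $k_1+H(X_1\mid X_2X_3)=v_1$ |
| $V_1$ | $(R_2,R_4)$ | $k_1+H(X_1\mid X_2X_4)=v_1$ |
| $V_2$ | $(K_0,K_2)$ | $v_2$ |
| $V_2$ | $(R_3,K_0,K_4)$ | $k_2+H(X_2\mid X_3)=v_2$ |
| $V_2$ | $(R_1,R_3,R_4)$ | at least $k_0>v_2$ |
| $V_3$ | $K_3$ | $v_3$ |
| $V_3$ | $(R_1,R_2,R_4)$ | at least $k_3>v_3$ |
| $V_4$ | $(R_3,K_0,K_4)$ | $v_4$ |
| $V_4$ | $(R_1,R_2,R_3)$ | at least $k_4>v_4$ |
| $Q$ | $(R_1,R_j)$, for $j=2,3,4$ | $p$, by (3) |

Identify the alphabet of $Q$ with a finite field, and fix distinct elements $\xi_2,\xi_3,\xi_4$ of it. Let $Z$ be a fresh uniform field element, and put $P_j=Z+\xi_jQ$. Each single pad is uniform and independent of $R$.

**Step 3: The hypotheses of Lemma 1(b).** Every conditioning set that occurs for one of the twelve carriers contains at most one pad. That pad can be ignored when we test a function of $R$.

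- *Keys.* A conditioning set for a key contains neither that key nor the $V_i$ computed from it. So the key is exactly uniform given the set.
- *The $V_i$.* Apart from a pad, each conditioning set for $V_i$ is a function of one of the tuples listed for $V_i$.
- *Pads.* A pad is exactly uniform given any set without pads. The remaining case is $P_l$ given $(Y_1,Y_j,P_j)$ with $l\ne j$. Here $P_l=P_j+(\xi_l-\xi_j)Q$, and $Q$ is $o(1)$-uniform given $(R_1,R_j,P_j)$.

**Step 4: Evaluation.** The carriers are functions of $(R,Z)$, so their joint entropy is at most $N(M+2p)+o(N)$. Lemma 1(b) gives transparent systems with $I/N\le M+2p+o(1)$. Their atoms, divided by $N$, tend to $k_i$, $(1-\eta)v_i$ and $(1-\eta)p$. Hence $b_j/N\le M+2\eta p+o(1)$.

Substitute $b_j=M$ and the rates of Step 1 into $F$ and $G$. By (3), the results are
$$H(X_1X_2)+H(X_1X_4)-v_1-v_2-v_4-(v_1-k_1),$$
$$H(X_1X_2)+2H(X_1X_3)-v_1-2v_3-(v_2-k_2)-2(v_1-k_1).$$
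We have $v_1-k_1=H(X_1|X_2X_3)=H(X_1|X_2X_4)$ and $v_2-k_2=H(X_2|X_3)$. So by (1) and (2), these two expressions equal $J(X)$ and $\Delta(X)$. Therefore
$$(F+\lambda G)/N\le J(X)+\lambda\Delta(X)+O(\eta)+o(1).$$
The right side is negative for small $\eta$ and large $N$. ∎

### F. Proof of Theorem 3

Let $t=(i,C)$ range over the pairs with $C\subseteq[r]$ and $i\in[r]\setminus C$. Introduce carriers $K_t,V_t$, and call $i$ their *owner*. Choose $n$ large enough that there are pairwise distinct groups $A_t,B_t$ of size $\lfloor n/2\rfloor$. Assign access as follows:

- $A_t$ has access to all carriers except $K_t,V_t$;
- $B_t$ has access to $K_t$ and to all carriers with owner in $C$;
- groups of size above $\lfloor n/2\rfloor$ have access to all carriers;
- the remaining groups have access to none.

The resulting antichains are distinct. Among these carriers, none is below $K_t$, and only $K_t$ is below $V_t$.

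Put $w_t=h(C\cup\{i\})-h(C)$. Let $z(h)=(\pi_h,I_h)$, where $\pi_h$ equals $w_t$ at both $K_t$ and $V_t$ and vanishes elsewhere, and
$$I_h=h([r])+\sum_tw_t.$$

**Step 1: If $h\in\overline{\Gamma^*_r}$, then $z(h)\in\mathcal K_n$.** By continuity, we may assume that $h$ is the entropy function of some $X$. Take $X^N$ as in Appendix E. By Lemma 5, choose a hash $Q_t$ of $X_i^N$ with parameter $w_t$ that is $o(1)$-uniform given $X_C^N$. Let $K_t$ be a fresh uniform string of the same length, and put $V_t=K_t\oplus Q_t$.

Then $V_t$ is $o(1)$-uniform given the carriers of $B_t$, and hence also given $K_t$. Every other group that lacks one of $K_t,V_t$ lacks both, and each of them is exactly uniform given the carriers of that group.

The joint entropy of the carriers is at most $NI_h+o(N)$. Lemma 1(b), with $N\to\infty$ and then $\eta\to0$, gives $(\pi_h,I')\in\mathcal K_n$ for some $I'\le I_h$. Since $I_h\le2\sum_tw_t=\sum_\alpha\pi_h(\alpha)$, convexity gives $z(h)\in\mathcal K_n$.

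**Step 2: The converse.** In any transparent system, let $g(C)$ be the joint entropy of the $V_s$ with owner in $C$, conditioned on all the keys. As an average of entropy functions, $g$ lies in $\overline{\Gamma^*_r}$.

For $t=(i,C)$, the increment $g(C\cup\{i\})-g(C)$ is at least the entropy of $V_t$ given those $V_s$ and all keys. Each key $K_s$ not accessible to $B_t$ is independent of the tuple of all other variables in this expression, by (T2) for $A_s$. These keys can therefore be removed one at a time. What remains in the conditioning is accessible to $B_t$, and so is independent of $V_t$. The keys are also mutually independent. Thus
$$g(C\cup\{i\})-g(C)\ge\Pi(V_t),\qquad g([r])\le I-\sum_t\Pi(K_t).$$

The existence of $g\in\overline{\Gamma^*_r}$ satisfying these inequalities passes to nonnegative combinations of the vectors $(\Pi,I)$. It also passes to limits, since $0\le g\le I$. So it holds at every point of $\mathcal K_n$.

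At $z(h)$, the inequalities say that $g-h$ is nondecreasing and is at most $0$ at $[r]$. It vanishes at $\emptyset$, so $h=g\in\overline{\Gamma^*_r}$. ∎
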